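# The exact linear rate of a self-adaptive method on a class of split minimization problems, and limits to its acceleration by inertia

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gebrie and Wangkeeree solve split systems of minimization problems by an inertial viscosity method. Its step size is normalized by the larger of two residual norms and does not use $\|A\|$. We study how its speed depends on $\|A\|$ for the problem $x\in(\ker A)^\perp$, $Ax=0$, with zero contraction and constant relaxation $\rho\in(0,2)$. We assume that $\ker A\ne\{0\}$, that $\|A\|$ is large, and that the spectrum of $A^*A$, apart from $0$ and $\|A\|^2$, is a compact subset of $(1,\eta\|A\|^2]$, where $\rho\eta/(1-\eta)^2$ is small. The known estimate gives a linear convergence exponent of order $\|A\|^{-2}$. We prove that without inertia the exponent is
$$\Big(\frac{\sqrt\rho}{\pi}\log\frac{2+\sqrt\rho}{2-\sqrt\rho}+o(1)\Big)\frac1{\|A\|}$$
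for almost every start in the sum of the kernel and the top singular subspace, and with probability tending to one for random starts approaching that sum. In an example with continuous spectrum and small viscosity weights, no choice of inertia improves this order. In the plane, if the inertial bound exceeds $(2-\sqrt\rho)/(2+\sqrt\rho)$ and the safeguard decays subexponentially, a fixed inertial sequence reduces the exponent to $O(\|A\|^{-2})$ on an open set of starts.

**Keywords:** split minimization problem, self-adaptive step size, inertial term, linear convergence, invariant measure

**MSC 2020:** 65K10, 90C25, 37E05, 47J25

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. We write $I$ for the identity and $\delta_C$ for the indicator function of a set $C$. Given proper, lower semicontinuous convex functions $f_1,\dots,f_N$ on $H_1$ and $g_1,\dots,g_M$ on $H_2$, the *split system of minimization problems* asks for a point $\bar x$ that minimizes every $f_i$ while $A\bar x$ minimizes every $g_j$. For indicator functions this is the multiple-set split feasibility problem of Censor et al. [2]. For $N=M=1$ it is the problem of Moudafi and Thakur [3]:
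$$\bar x\in\arg\min f,\qquad A\bar x\in\arg\min g. \tag{1}$$

López et al. [4] removed the need to know $\|A\|$ in split feasibility by a step size akin to Polyak's [6]. The idea was carried over to (1) in [3] and combined with inertia by Shehu and Iyiola [5]. Gebrie and Wangkeeree [1] obtained a strongly convergent inertial method for the full system. To state it for (1), put
$$\nabla l(x)=(I-\operatorname{prox}_f)x,\qquad \nabla h(x)=A^*(I-\operatorname{prox}_g)Ax,$$
$$l(x)=\tfrac12\|\nabla l(x)\|^2,\qquad h(x)=\tfrac12\|(I-\operatorname{prox}_g)Ax\|^2,\qquad \theta=\max\{\|\nabla h\|,\|\nabla l\|\}.$$
With a contraction $V$, the method reads
$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\[2pt] z_n=y_n-\dfrac{\rho_n}{2}\,\dfrac{h(y_n)+l(y_n)}{\theta(y_n)^2}\,\big(\nabla h(y_n)+\nabla l(y_n)\big),\\[6pt] x_{n+1}=\alpha_nV(y_n)+(1-\alpha_n)z_n,\end{cases}\tag{2}$$
where $z_n=y_n$ if $\theta(y_n)=0$.

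**Theorem 1.1.** [1, Corollary 1] *Suppose that the solution set $\Gamma$ of (1) is nonempty and that*

- *(c1) $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *(c2) $0\le\beta_n\le\beta<1$ and $\beta_n\|x_n-x_{n-1}\|\le\varepsilon_n$, where $0<\varepsilon_n=o(\alpha_n)$;*
- *(c3) $0<\rho_n<2$ and $\liminf\rho_n(2-\rho_n)>0$.*

*Then $x_n$ converges strongly to the point $\bar x=P_\Gamma V(\bar x)$.*

The theorem gives no rate. It leaves open how the speed depends on the unknown norm, and how much the inertial term can contribute. We measure speed by the *exponent* $-\lim n^{-1}\log\|x_n-\bar x\|$. A positive exponent forces $V(\bar x)=\bar x$, because it makes $\alpha_n(V(y_n)-z_n)=x_{n+1}-z_n$ summable. We therefore take $\bar x=0$ and $V=0$. On the linear problems studied below, whose condition number is $\kappa=\|A\|^2$, the basic inequality of [1] guarantees an exponent of order $1/\kappa$ without inertia.

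The closest earlier work concerns gradient methods for quadratics. Akaike [7] showed that exact line search is attracted to a zigzag in the plane of the two extreme eigenvectors. He et al. [8] exhibited a planar zigzag of Polyak's method with exponent of order $1/\kappa$. They proved it unstable, without determining the rate of the orbits that leave it. Chaotic step sizes and unexpectedly fast convergence have been observed numerically for relaxed steepest descent [9,10]. The order $\kappa^{-1/2}$ is known without momentum for Chebyshev and random arcsine step sizes, which are built from spectral bounds; see Altschuler and Parrilo [11] and the references there.

Our aims are the following.

1. We prove that, without inertia and on a class of linear problems with a spectral gap at the top, (2) has an exponent of order $\kappa^{-1/2}$, and we compute its leading constant (Theorem 3.4). There may be any number of large singular values, or a continuous spectrum. The result holds with high probability near an invariant subspace. It covers large multiples of every nonzero, noninjective matrix when $\rho$ is small enough (Corollary 3.5).
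2. We show by examples that the gain from inertia can be limited to a constant factor (Proposition 4.1), while the loss can be a factor of order $\|A\|$ (Theorem 4.2).
3. We show that the maximum in $\theta$ matters. The law fails for the Euclidean normalization that [1] offers as an alternative (Proposition 4.3).

The proofs borrow the invariance of the Cauchy law [13], the variation method of Lasota and Yorke [14], and the principle that negative transverse exponents produce a basin of positive measure [15]. Identity (13) below is a form of the arcsine equalization property used in [11]. A special case of our limiting map $s\mapsto as-b/s$ appears in [12]. The main new step is Lemma 3.3: all transverse exponents vanish in the limit, and we determine their sign at order $1/\|A\|$.

Section 2 lists the tools, Section 3 proves the main theorem, Section 4 contains the examples, and Section 5 concludes.

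## 2 Preliminary

On $(0,\infty)$ we use the measure $dm=ds/(1+s^2)$, of mass $\pi/2$. The derivative of a map $\phi$ relative to $m$ is
$$\phi^\#(s)=|\phi'(s)|\,\frac{1+s^2}{1+\phi(s)^2}.$$
We write $\operatorname{var}u$ for total variation and put $\|u\|_{BV}=\sup|u|+\operatorname{var}u$.

**Lemma 2.1.** [17] *If $\phi$ is univalent on a disc of radius $r$ about $z$, then $|\phi''(z)/\phi'(z)|\le4/r$. On a simply connected proper subdomain of $\mathbb C$, the univalent functions with prescribed value and nonzero derivative at one point form a compact family.*

**Lemma 2.2.** [13] *A real rational function that maps the upper half-plane into itself and fixes $i$ preserves the measure $ds/(1+s^2)$ on $\mathbb R$.*

Suppose that almost every orbit of a map $F$ visits a set $Y$ infinitely often. For $s\in Y$, let $\psi^F(s)$ be the sum of a function $\psi$ along the orbit of $s$, up to but excluding its first return to $Y$.

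**Lemma 2.3.** [18, Section 1.5]

*(i) If $F$ preserves $m$, then $\int_Y\psi^F\,dm=\int\psi\,dm$ for $\psi\in L^1(m)$.*

*(ii) If the first return map has a finite ergodic invariant measure $\mu_Y$ and bounded return time, then $\int\psi\,d\mu=\int_Y\psi^F\,d\mu_Y$ defines a finite ergodic invariant measure $\mu$ for $F$.*

**Lemma 2.4.** *If $W\in L^1(\mathbb R)$ has bounded variation and integral zero, then $|\sum_{k\in\mathbb Z}W(x+k\ell)|\le\operatorname{var}W$ for all $x$ and all $\ell>0$.*

This follows by comparing each term with the mean of $W$ on $[x+k\ell,x+(k+1)\ell]$.

The last lemma combines Chebyshev's extremal inequality with the standard comparison between the supremum and $L^2$ norms of a polynomial.

**Lemma 2.5.** *For $0<u<v$ there is $C_{u,v}>0$ such that every polynomial $Q$ of degree at most $n$ satisfies*
$$\|Q\|_{L^2[u,v]}\ge\frac{C_{u,v}}{n+1}\,|Q(0)|\Big(\frac{\sqrt v-\sqrt u}{\sqrt v+\sqrt u}\Big)^n.$$

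## 3 Main result

Fix $\rho\in(0,2)$ and $\eta\in(0,1)$, and put $b=\rho/4$, $a=1-b$ and $c=\|A\|$.

**Assumption 1.** The spectrum of $A^*A$ is $\{0,c^2\}\cup\Sigma$, where $\Sigma$ is a compact, possibly empty, subset of $(1,\eta c^2]$. Moreover, $f=\delta_{(\ker A)^\perp}$, $g=\delta_{\{0\}}$, $V=0$, $\rho_n=\rho$, and (c1) holds.

Write $H_1=E_0\oplus E_1\oplus Z$ for the spectral subspaces of $\{0\}$, $\{c^2\}$ and $\Sigma$. Let $P$ be the projection onto $E_0$ and let $L=P+A^*A$. Then $\Gamma=\{0\}$, and (2) becomes
$$x_{n+1}=(1-\alpha_n)(I-t_nL)y_n,\qquad t_n=b\,\frac{\|Py_n\|^2+\|Ay_n\|^2}{\max\{\|Py_n\|^2,\|A^*Ay_n\|^2\}}.\tag{3}$$
For $c\ge1$ we have $\|Ay\|\le\|A^*Ay\|\le c\|Ay\|$, so $b/c^2\le t_n\le2b<1$.

**Remark.** Here $\theta^2\le2c^2(h+l)$ and $h(y)+l(y)\ge\|y\|^2/2$. Hence [1, Lemma 3.1] gives
$$\|z_n\|^2\le\Big(1-\frac{\rho(2-\rho)}{4c^2}\Big)\|y_n\|^2.$$
The order $c^{-2}$ cannot be improved for all starts. For large $c$, there is a start in $E_0\oplus E_1$ with $t_1=2/(1+c^2)$. Without inertia it zigzags, as in [8], with exponent $\log\frac{c^2+1}{c^2-1}$.

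In the rest of this section $\beta_n=0$. For $x=p+q+z\in E_0\oplus E_1\oplus Z$ with $p\ne0$, put $s=c\|q\|/\|p\|$ and $\zeta=z/\|p\|$. One step multiplies $p$ by $(1-\alpha_n)(1-t)$ and sends $(s,\zeta)$ to
$$\Big(s\,\frac{|1-c^2t|}{1-t},\ \frac{I-tL}{1-t}\,\zeta\Big),\qquad t=t(s,\zeta)=b\,\frac{1+s^2+\|A\zeta\|^2}{\max\{1,\ c^2s^2+\|A^*A\zeta\|^2\}}.\tag{4}$$

We always take $c$ sufficiently large in terms of $\rho$ and $\eta$. The letter $C$ denotes **absolute** constants. In Lemmas 3.1–3.3, the symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\rho$ and $\eta$ only. We use the following notation.

(I) Put $t(s)=t(s,0)$ and $F(s)=s|1-c^2t(s)|/(1-t(s))$. This is a continuous map of $[0,\infty)$ onto itself.

(II) Put $\tau(s)=b(1+s^{-2})/c^2$ and $G=|R|$, where
$$R(s)=s\,\frac{1-c^2\tau(s)}{1-\tau(s)}=a_1s\,\frac{s^2-s_*^2}{s^2-\sigma^2},\qquad s_*^2=\frac ba,\quad \sigma^2=\frac b{c^2-b},\quad a_1=\frac{ac^2}{c^2-b}.$$
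Let $\ell=-\log a_1$. Then $\sigma<1/c<s_*<1$, $b\le s_*^2\le2b$ and $b/2\le\ell\le2b$.

(III) Put $Y=(0,s_*)$ and $I_c=(0,1/c)$. Outside $I_c$ we have $t=\tau$ and $F=G$. For $s>s_*$ we have $G(s)<a_1s$, so almost all orbits of $F$ and $G$ return to $Y$.

(IV) On $I_c$ we have $t(s)=b(1+s^2)$, and $F$ equals
$$F_0(s)=s\,\frac{bc^2(1+s^2)-1}{a-bs^2}.$$

These formulas give
$$F_0'=\frac{bc^2}a(1+o(1)),\quad F_0''=O(c)\quad\text{on }[0,4/c];\qquad F(s),\,G(s)\ge\tfrac12bc^2s\quad\text{on }I_c.\tag{5}$$
The maximum of $F$ on $Y$ is $S_c=F(1/c)\sim bc/a$.

**Lemma 3.1.**

*(i) $G$ preserves $m$. It has three monotone inverse branches $\gamma,\gamma_1,\gamma_2$, mapping $(0,\infty)$ onto $(s_*,\infty)$, $(\sigma,s_*)$ and $(0,\sigma)$. Every composition $\phi$ of these branches satisfies*
$$|\phi''(S)/\phi'(S)|\le4(S^2+s_*^2)^{-1/2}.\tag{6}$$

*(ii) We have $\gamma^\#\le(1+a)/2$ and $\gamma_1^\#,\gamma_2^\#\le2/3$. Away from its corners, $F$ satisfies $\inf F^\#>1$.*

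*(iii) There is an increasing function $\Phi$ on $[0,\infty)$ that satisfies (6) and*
$$\Phi\circ\gamma=\Phi+\ell,\qquad \Phi(S)=\log S+O\big(\log(1+1/S)\big).$$
*Moreover, $\Phi'\le Cs_*$ on $Y$, and $S\Phi'(S)\ge1/32$ for $S\ge S_1$, where $S_1=O(1)$.*

**Proof.** (i) The expansion
$$R(s)=a_1\Big(s-\frac{s_*^2-\sigma^2}{2}\Big(\frac1{s-\sigma}+\frac1{s+\sigma}\Big)\Big)$$
shows that $R$ has three increasing real branches and preserves the upper half-plane. Since $\tau(i)=0$, it fixes $i$. As $R$ is odd, Lemma 2.2 shows that $G$ preserves $m$.

We have $R(iy)=ia_1y(y^2+s_*^2)/(y^2+\sigma^2)$. The four critical points of $R$ are the points $iy$ with
$$y^4-(s_*^2-3\sigma^2)y^2+s_*^2\sigma^2=0,$$
so $y\sim\pm s_*$ or $y\sim\pm\sigma$. The critical values are imaginary, with moduli tending to $2as_*>s_*$ and to infinity. Also $|R(iy)|\ge2as_*/(1+\sigma^2/s_*^2)\ge s_*$ for $|y|\ge s_*$.

Thus the simply connected domain $\Omega=\mathbb C\setminus\{iy:y\in\mathbb R,\ |y|\ge s_*\}$ contains no critical value, and $R^{-1}(\Omega)\subset\Omega$. Up to sign, $\gamma,\gamma_1,\gamma_2$ are the inverse branches of $R$. They therefore extend to univalent self-maps of $\Omega$, and Lemma 2.1 gives (6).

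(ii) Let $B(s)=as-b/s$. Then
$$B^\#(s)=\frac{as^2+b}{a^2s^2+b^2}\ge\frac1a,\tag{7}$$
and $B^\#\le2$ on $[s_*,\infty)$. On that half-line $G^\#\to B^\#$ uniformly, so $1/3\le\gamma^\#\le(1+a)/2$. Invariance of $m$ means $\gamma^\#+\gamma_1^\#+\gamma_2^\#=1$, which gives the other two bounds. On $I_c$, (5) gives $F^\#\ge a/b-o(1)$, and $a/b>1$ because $\rho<2$.

(iii) The branch $\gamma$ omits $0$ on $\Omega$, since $\gamma(z)=0$ would give $z=R(0)=0$, whereas $\gamma(0)=s_*$. Hence $\Phi_k=\log\gamma^k-k\ell$ is univalent on $\Omega$ for $k\ge1$; here $\gamma^k$ is the $k$th iterate. We have $\gamma(S)\ge e^\ell S$ and
$$\log\gamma(S)-\log S-\ell=\log\frac{\gamma(S)^2-\sigma^2}{\gamma(S)^2-s_*^2}=O(S^{-2})\qquad(S\ge2).$$
Summation shows that $\Phi_k$ converges on $[0,\infty)$ to a function $\Phi$ with the two displayed properties.

Since $\Phi(s_*)-\Phi(0)=\ell\ne0$, Lemma 2.1 shows that $\Phi$ extends univalently to $\Omega$ and satisfies (6). Hence $\Phi'\le e^4\ell/s_*\le Cs_*$ on $Y$. For large $S$ we have $\Phi(2S)-\Phi(S)\ge1/2$, while (6) gives $\Phi'\le16\Phi'(S)$ on $[S,2S]$. This proves the last bound. □

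The intervals $Y_k=\gamma^k(Y)$, $k\ge0$, tile $(0,\infty)$. The first return map of $G$ to $Y$ has the inverse branches $\phi=\gamma_j\circ\gamma^k$ with $j=1,2$ and $k\ge0$. Its transfer operator relative to $m$ is
$$\mathcal T_Gu=\sum_\phi\phi^\#\cdot u\circ\phi.$$
Telescoping $\gamma_1^\#+\gamma_2^\#=1-\gamma^\#$ gives $\mathcal T_G1=1$. Let $\mathcal T_F$ be the corresponding operator for $F$. It has the same terms outside $I_c$, and uses the branches $F_0^{-1}\circ\gamma^k$ inside $I_c$. Both operators preserve integrals.

**Lemma 3.2.** *The first return map of $F$ to $Y$ has an ergodic invariant measure $\omega\,dm$, and*
$$\sup_Y|\mathcal T_F1-1|\le Cs_*/c,\qquad \sup_Y|\omega-1|\le C/c.\tag{8}$$

**Proof.** *Step 1: contraction for $\mathcal T_G$.* Let $\phi$ range over the inverse branches of the $n$th iterate of the return map of $G$, and put $w_\phi=m(\phi Y)/m(Y)$. Then $\sum w_\phi=1$ and $\phi^\#,w_\phi\le(2/3)^n$. By (6), $\operatorname{var}_Y\log\phi^\#\le7$, and therefore
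$$\|\phi^\#\|_{BV}\le Cw_\phi,\qquad \phi^\#\ge e^{-7}w_\phi.\tag{9}$$
Suppose $\int_Yu\,dm=0$. Comparing $u(\phi y)$ with the mean of $u$ on $\phi Y$ gives $|\sum w_\phi u(\phi y)|\le(2/3)^n\operatorname{var}u$. Together with (9) and $\sum\phi^\#=1$, this yields
$$\operatorname{var}\mathcal T_G^nu\le(2/3)^n\operatorname{var}u+C\sup|u|,$$
$$\sup|\mathcal T_G^nu|\le(2/3)^n\operatorname{var}u+(1-e^{-7})\sup|u|.$$
For a large absolute $n$, the matrix of these inequalities has spectral radius less than $1$. So there is an absolute $n_0$ with $\|\mathcal T_G^{n_0}u\|_{BV}\le\frac14\|u\|_{BV}$ for all $u$ of mean zero. Also $\|\mathcal T_G\|_{BV}\le C$.

*Step 2: perturbation.* Choose $k_c$ with $S_c\in\overline{Y_{k_c}}$. Since $\gamma(S)/S\to1/a_1<2$ uniformly in $c$ as $S\to\infty$, we have $Y_{k_c}\subset[S_c/3,3S_c]$. Moreover, $G(4/c)<S_c/3$ and $F_0(4/c)>3S_c$.

Thus every branch $\gamma_j\circ\gamma^k$ whose range meets $I_c$ has its range in $(0,4/c)$. The same holds for $F_0^{-1}\circ\gamma^k$ with $k\le k_c$, and these branches satisfy (9) by (5) and (6). The difference $\mathcal T_Fu-\mathcal T_Gu$ is a signed sum of the terms $\phi^\#\cdot(1_{I_c}u)\circ\phi$ over these two families. Hence
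$$\|\mathcal T_F-\mathcal T_G\|_{BV}\le C/(cs_*).$$
For large $c$ it follows that
$$\|\mathcal T_F^nu\|_{BV}\le C2^{-n/n_0}\|u\|_{BV}\qquad\text{whenever }\int_Yu\,dm=0.\tag{10}$$
Put $u_0=\mathcal T_F1-1$, so that $\|u_0\|_{BV}\le C/(cs_*)$. Then
$$\omega=\lim_n\mathcal T_F^n1=1+\sum_{n\ge0}\mathcal T_F^nu_0$$
is an invariant density. By (10) it is mixing, hence ergodic, and $\mathcal T_F^n1\le2$ for all $n$.

*Step 3: cancellation.* Let $W_F$ and $W_G$ be the Lebesgue densities of the images of $m|_{I_c}$ under $\Phi\circ F$ and $\Phi\circ G$. They have equal integrals, and
$$u_0(y)=(1+y^2)\,\Phi'(y)\sum_{k\in\mathbb Z}(W_F-W_G)\big(\Phi(y)+k\ell\big).\tag{11}$$
We show that both have variation at most $C/c$.

Three branches $\phi$ contribute: $F_0^{-1}$ on $(0,S_c)$, $\gamma_1$ on $(S_c,\infty)$, and $\gamma_2$ on $(0,\infty)$. Each satisfies (6), the first by (5). Each contributes $w(S)/(1+\phi(S)^2)$ at the point $\Phi(S)$, where $w=|\phi'|/\Phi'$. By Lemma 3.1(iii) and the last inequality in (5),
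$$\int|w'|\,dS\le8\int\frac{|\phi'|\,dS}{\Phi'\sqrt{S^2+s_*^2}}\le C\int_{S\ge S_1}|\phi'|\,dS+O\Big(\int_{S\le S_1}|\phi'|\,dS\Big)\le\frac Cc+O(c^{-2}).$$
Also $\inf w\le1/c$, because $\int w\,d\Phi\le1/c$ over a $\Phi$-interval of length at least $1$. So the jumps at the endpoints are at most $C/c$ as well. The factor $1/(1+\phi^2)$ is monotone and bounded by $1$. This proves the variation bound.

Lemma 2.4 and (11) now give the first estimate in (8). Consequently $\sup|\mathcal T_F^nu_0|$ is at most $Cs_*/c$ by positivity, and at most $C2^{-n/n_0}/(cs_*)$ by (10). Taking the geometric mean and summing over $n$ gives the second estimate. □

Let $\mu$ be the ergodic $F$-invariant measure obtained from $\omega\,dm$ by Lemma 2.3(ii), and let $|\mu|$ be its mass. For fixed $c$ it has a bounded density, since the return time is bounded and $F$ is expanding with three branches. Define
$$U(\lambda)=\int\log|1-\lambda t(s)|\,d\mu(s),\qquad \Delta(\xi)=\xi\log\Big|\frac{1+\xi}{1-\xi}\Big|,\qquad \Delta_0=\Delta(\sqrt b).$$
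The function $\Delta$ increases from $0$ to $\infty$ on $(0,1)$ and exceeds $2$ on $(1,\infty)$; we set $\Delta(1)=\infty$. Note that $\Delta_0<\Delta(2^{-1/2})<5/4$.

**Lemma 3.3.** *As $c\to\infty$, we have $|\mu|\to\pi/2$ and $cU(1)\to-\Delta_0$. There is an absolute constant $\epsilon_0>0$ such that, if*
$$\rho\eta\le\epsilon_0(1-\eta)^2\tag{12}$$
*and $c$ is large, then $U(\lambda)<U(1)$ for all $\lambda\in(1,\eta c^2]$.*

**Proof.** The return times of $F$ and $G$ agree on $Y\setminus I_c$. On $I_c$ they are $O(\log(2+F))$ and $O(\log(2+G))$, with integrals $O(c^{-1}\log c)$. Hence Lemma 2.3(i) and (8) give $|\mu|\to\pi/2$.

All estimates below are uniform in $\lambda\in[1,\eta c^2]$. Put
$$\vartheta=\lambda/c^2,\qquad d=\vartheta b,\qquad s_d^2=d/(1-d),$$
$$\psi=\log|1-\lambda t|,\qquad \chi=\log|1-\lambda\tau|=\log(1-d)+\log|1-s_d^2/s^2|.$$
Poisson's formula gives $\int\log|1-s_d^2/s^2|\,dm=\frac\pi2\log(1+s_d^2)$. This and the substitution $s=s_dv$ yield
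$$\int\chi\,dm=0,\qquad\int|\chi|\,dm\le C\sqrt d.\tag{13}$$
For $S\in Y_k$ put $\Psi(S)=\sum_{j<k}\chi(G^jS)$. Then $\Psi(S)=O(\log(2+S))$. Subtracting $\int_Y\chi^G\,dm=0$ from $U(\lambda)=\int_Y\psi^F\omega\,dm$, we obtain
$$U(\lambda)=\int_{I_c}(\psi\omega-\chi)\,dm+\int_{I_c}(\Psi\circ F-\Psi\circ G)\,dm+\mathcal E,\tag{14}$$
where
$$\mathcal E=\int_{Y\setminus I_c}\chi^G(\omega-1)\,dm+\int_{I_c}(\Psi\circ F)(\omega-1)\,dm.$$
By (8) and (13), $c|\mathcal E|\le C\sqrt{\vartheta b}+o(1)$.

*The first integral.* Put $\xi=\sqrt{\lambda b}$ and $s=v/c$. On $I_c$,
$$\psi=\log|1-\xi^2(1+s^2)|,\qquad \chi=\log|1-\xi^2(1+s^2)/v^2|.$$
We have $\chi=\log|1-\xi^2/v^2|+o(1)$ in $L^1(0,1)$. For $\xi\ge2$ this holds pointwise and uniformly, and for $\xi\le2$ it follows from continuity in $L^1$ with respect to the parameters.

If $\xi$ stays outside a fixed neighborhood of $1$, then also $\psi=\log|1-\xi^2|+o(1)=O(\log c)$. In that case,
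$$c\int_{I_c}(\psi\omega-\chi)\,dm=\int_0^1\log\frac{v^2|1-\xi^2|}{|v^2-\xi^2|}\,dv+o(1)=-\Delta(\xi)+o(1).\tag{15}$$
In a sufficiently small absolute neighborhood of $\xi=1$, the function $\psi$ is as negative as we wish while $\chi$ stays bounded in $L^1(0,1)$. There the left side of (15) is at most $-2$.

*The second integral.* Let $\nu=-\log(1-d)/\ell$. By convexity, $0\le\nu\le\vartheta(1+o(1))$. For $y\in Y$ define
$$\Xi(y)=\nu\Phi(y)+\sum_{j\ge1}\log\Big(1-\frac{s_d^2}{\gamma^j(y)^2}\Big).$$
This is well defined because $s_d^2\le\eta s_*^2$. If $S=\gamma^k(y)$, then truncating the series at $j=k$ gives exactly $\Psi(S)+\nu\Phi(S)$. The tail is $O((1+S)^{-2})$. Hence
$$\Psi(S)=-\nu\log S+\Xi(y)+O\big(\log(1+1/S)\big).$$
By (5), the error term, evaluated at $F$ or $G$, has integral $O(c^{-2}\log c)$ over $I_c$. Therefore
$$\int_{I_c}(\Psi\circ F-\Psi\circ G)\,dm=-\nu\int_{I_c}\log\frac FG\,dm+\int_Y\Xi\,(\mathcal T_F1-1)\,dm+o(1/c).\tag{16}$$
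The formulas for $F$ and $G$ give
$$c\int_{I_c}\log\frac FG\,dm\longrightarrow\int_0^1\log\frac{|v^2-b|}{a}\,dv=\Delta_0-2.$$
The function $\Xi$ is increasing. Since $s_*=\gamma(0)$, its total increase telescopes to
$$\nu\ell-\log(1-s_d^2/s_*^2)=-\log(1-\vartheta).$$
As $\mathcal T_F1-1$ has mean zero, (8) bounds the modulus of the last integral in (16) by $Cb\vartheta/(c(1-\vartheta))$.

*Conclusion.* For $\lambda=1$ we have $\vartheta\to0$, and (14)–(16) give $cU(1)\to-\Delta_0$. In general they give
$$c\big(U(\lambda)-U(1)\big)\le\Delta_0-\min\{\Delta(\sqrt{\lambda b}),2\}+\vartheta(2-\Delta_0)+C\sqrt{\vartheta b}+\frac{Cb\vartheta}{1-\vartheta}+o(1).\tag{17}$$

- If $1<\lambda\le3/2$, then $0<1-\lambda t(s)<1-t(s)$ for all $s$, so $U(\lambda)<U(1)$.
- If $3/2\le\lambda\le1/b$, then $\vartheta\to0$. The right side of (17) is at most $\Delta_0-\min\{\Delta(\sqrt{3b/2}),2\}+o(1)<0$.
- If $1/b\le\lambda\le\eta c^2$, the right side of (17) is at most
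$$-\tfrac34(1-\eta)+C\sqrt{\eta b}+\frac{Cb\eta}{1-\eta}+o(1).$$
This is negative under (12), provided $\epsilon_0$ is small enough. □

Let $e_0\in E_0$ and $e_1\in E_1$ be unit vectors and let $\zeta\in Z$. We start the method at
$$x_1=e_0+\frac sc\,e_1+\zeta,\tag{18}$$
where $s>0$ is random with law $\frac2\pi m$. By (4), the choice of $e_0,e_1$ does not affect $\|x_n\|$.

**Theorem 3.4.** *Let $\rho$ and $\eta$ satisfy (12). For $c\ge c_0(\rho,\eta)$ there is a number $\Lambda(\rho,c)$ with*
$$\lim_{c\to\infty}c\,\Lambda(\rho,c)=K(\rho):=\frac{\sqrt\rho}\pi\log\frac{2+\sqrt\rho}{2-\sqrt\rho}$$
*and with the following property. Suppose that Assumption 1 holds, $\|A\|=c$ and $\beta_n=0$. Let $\mathcal P(\zeta)$ be the probability that the run from (18) satisfies*
$$\lim_{n\to\infty}\frac1n\log\|x_n\|=-\Lambda(\rho,c).$$
*Then $\mathcal P(0)=1$, and $\mathcal P(\zeta)\to1$ as $\|\zeta\|\to0$.*

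**Proof.** Put $\Lambda=-U(1)/|\mu|$. By Lemma 3.3, $c\Lambda\to2\Delta_0/\pi=K(\rho)$. Write $s_j=F^j(s)$ for $j\ge0$.

**Claim 1:** *$\mathcal P(0)=1$.*

The measure $\mu$ is equivalent to $m$ on $Y$, and $F^k$ maps $Y_k$ diffeomorphically onto $Y$. Birkhoff's theorem therefore gives, for almost every $s>0$,
$$\frac1n\sum_{j<n}\log(1-t(s_j))\to-\Lambda.\tag{19}$$
The sequence $(s_j)$ is bounded, so $\|x_n\|$ is comparable to $\|Px_n\|$. The factors $1-\alpha_n$ tend to $1$ and do not affect the exponent. This proves the claim.

From now on $A$ is fixed. We measure distances and derivatives on the $s$-axis in the coordinate $\arctan s$. Then $m$ is length, and $\inf|F'|>1$ away from $\mathcal S=\{0,1/c,s_*\}$. Put $Q_\lambda(t)=(1-\lambda t)/(1-t)$, and fix $\delta\in(0,1)$.

**Claim 2:** *There are positive constants $\epsilon,\delta_1,D$ and a compact set $\mathcal G\subset(0,\infty)$ with $m(\mathcal G)\ge(1-\delta)\pi/2$ such that every $s\in\mathcal G$ satisfies (19) and*
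$$\operatorname{dist}(s_n,\mathcal S)\ge\frac{e^{-\epsilon n}}D,\qquad \sup_{\lambda\in\Sigma}\prod_{j<n}\big(|Q_\lambda(t(s_j))|+\delta_1\big)\le De^{-2\epsilon n}\qquad(n\ge0).\tag{20}$$

The mean of $\log(|Q_\lambda(t)|+\delta_1)$ with respect to $\mu/|\mu|$ is continuous in $\lambda$. As $\delta_1\downarrow0$, it decreases to $(U(\lambda)-U(1))/|\mu|<0$. By compactness, for some $\delta_1,\epsilon>0$ it is less than $-3\epsilon$ throughout $\Sigma$. These logarithms are uniformly Lipschitz in $\lambda$, so for almost every $s$ their Birkhoff averages converge uniformly on $\Sigma$.

Since $\mu$ has a bounded density, the Borel–Cantelli lemma shows that almost every orbit avoids $\mathcal S$ and eventually satisfies $\operatorname{dist}(s_n,\mathcal S)\ge e^{-\epsilon n}$. Hence (20) holds almost everywhere with $D$ depending on $s$. Taking $D$ large and passing to a compact subset proves the claim.

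Now choose $r_0>0$ small, and then $r>0$ much smaller. Put $r_j=r_0e^{-\epsilon j}$ and fix $\zeta$ with $\|\zeta\|\le r$. Implied constants below may depend on all earlier choices, but not on $r_0,r,j,n$ or $s\in\mathcal G$.

Let $(\tilde s_j,\zeta_j)$ be the orbit of $(\tilde s,\zeta)$ under (4), and let $\tilde t_j=t(\tilde s_j,\zeta_j)$. A dot denotes differentiation with respect to $\tilde s$. For $s\in\mathcal G$ put
$$J_n(s)=\{\tilde s:\ |\tilde s_j-s_j|\le r_j\text{ for }0\le j\le n\}.$$

**Claim 3:** *On $J_n(s)$ we have, for $j\le n$,*
$$\|\zeta_j\|\le Dre^{-2\epsilon j},\qquad\|\dot\zeta_j\|\le|\dot{\tilde s}_j|,\qquad\dot{\tilde s}_{j+1}=\big(F'(s_j)+O(r_j)\big)\dot{\tilde s}_j.\tag{21}$$
*Moreover, $J_n(s)$ is an interval, and $\tilde s\mapsto\tilde s_n$ maps it diffeomorphically onto $[s_n-r_n,s_n+r_n]$.*

Assume (21) for all indices less than $j$. Since $t$ is locally Lipschitz, $\tilde t_i-t(s_i)=O(r_0)$ for $i<j$. Thus $|Q_\lambda(\tilde t_i)|\le|Q_\lambda(t(s_i))|+\delta_1$ on $\Sigma$. As
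$$\zeta_j=\prod_{i<j}Q_L(\tilde t_i)\,\zeta,$$
the spectral theorem and (20) give the first estimate.

Differentiating the $i$th factor multiplies this bound by $O(|\dot{\tilde s}_i|/\delta_1)$. The numbers $|\dot{\tilde s}_i|$ increase for $i\le j$. Hence $\|\dot\zeta_j\|=O(rje^{-2\epsilon j})|\dot{\tilde s}_j|$, which gives the second estimate.

By the first estimate and (20), the maximum and the absolute value in (4) are resolved in the same way at $(\tilde s_j,\zeta_j)$ as at $(s_j,0)$. At both points the first component of (4) is therefore given by one smooth formula, whose $\zeta$-derivative vanishes at $\zeta=0$. The third estimate follows.

The last assertion of the claim is clear for $n=0$. If it holds for $n$, then on $J_n(s)$ the value $\tilde s_{n+1}$ is a monotone function of $\tilde s_n$, with slope of modulus at least some fixed $\Theta>1$. Where $\tilde s_n=s_n$, we have
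$$|\tilde s_{n+1}-s_{n+1}|=O(\|\zeta_n\|)\le(\Theta-1)r_n.$$
So the range of $\tilde s_{n+1}$ contains $[s_{n+1}-r_n,s_{n+1}+r_n]$, and the induction is complete.

**Claim 4:** *$\mathcal P(\zeta)\ge(1-\delta)^2$.*

For $s\in\mathcal G$, let $\Pi_n(s)$ be the point of $J_n(s)$ at which $\tilde s_n=s_n$. This map is injective. Indeed, $\Pi_n(s)=\Pi_n(s')$ implies $s_n=s_n'$ and $|s_j-s_j'|\le2r_j$ for $j\le n$. By (20), $s_j$ and $s_j'$ lie in the same interval of monotonicity of $F$, and backward induction gives $s=s'$.

The point $\Pi_n(s)$ is interior to every $J_j(s)$ with $j\le n$, so it satisfies the defining inequalities strictly. Near $s$, the map $\Pi_n$ is therefore the restriction to $\mathcal G$ of the smooth map $(\tilde s\mapsto\tilde s_n)^{-1}\circ F^n$. By (21), its derivative is
$$\prod_{j<n}(1+O(r_j))\ge1-\delta$$
when $r_0$ is small. Hence $m(\Pi_n\mathcal G)\ge(1-\delta)^2\pi/2$ for every $n$.

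Since $m$ is finite, the set of points lying in infinitely many $\Pi_n\mathcal G$ has at least this measure. Let $\tilde s$ be such a point. By compactness of $\mathcal G$ and continuity of $F$, there is $s\in\mathcal G$ with $\tilde s\in J_n(s)$ for all $n$. Then $\tilde s_n$ is bounded, $\zeta_n\to0$ and $\tilde t_n-t(s_n)\to0$. By (19), the run has exponent $\Lambda$.

As $\delta$ was arbitrary, the theorem follows. □

**Corollary 3.5.** *Let $A_0$ be any matrix with $\|A_0\|=1$ and $\ker A_0\ne\{0\}$. Take $A=cA_0$, $\beta_n=0$, and $f,g,V,\rho_n,\alpha_n$ as in Assumption 1. For every sufficiently small $\rho$ and all sufficiently large $c$, a set of starts of positive Lebesgue measure has exponent $\Lambda(\rho,c)=(K(\rho)+o(1))/c$. If $A_0$ is a partial isometry, this holds for every $\rho\in(0,2)$ and almost every start.*

**Proof.** Choose $\eta\in(0,1)$ at least as large as every eigenvalue of $A_0^*A_0$ other than $1$. Then (12) holds for small $\rho$, and Assumption 1 holds for large $c$. Apply Theorem 3.4, homogeneity and Fubini's theorem. For a partial isometry, $Z=\{0\}$ and $\eta$ may be taken arbitrarily small. □

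## 4 Examples

**Example 1 (Inertia gains at most a constant factor).** Let $\rho,\eta$ satisfy (12), and let
$$H_1=H_2=\mathbb R^2\oplus L^2[2,\eta c^2],\qquad A(p,q,z)=\big(0,\ cq,\ \lambda\mapsto\sqrt\lambda\,z(\lambda)\big).$$
Take $f,g,V$ as in Assumption 1. Start at $x_0=x_1=(1,s/c,z)$, where $z$ is a small nonzero constant function. By Theorem 3.4, the run without inertia has exponent $(K(\rho)+o(1))/c$ for most $s$. The classical polynomial argument [16] shows that this order is optimal.

**Proposition 4.1.** *Let $0<\beta<1$, and suppose that (c1) holds with $\alpha_n\le(1-\beta)^2/(1+\beta)^2$. For any choice of $\rho_n\in(0,2)$ and $\beta_n\in[0,\beta]$, adaptive or not, the run of (2) from this start satisfies*
$$\limsup_{n\to\infty}\Big(-\frac1n\log\|x_n\|\Big)\le\log\frac{c\sqrt\eta+\sqrt2}{c\sqrt\eta-\sqrt2}=\frac{\sqrt{8/\eta}+o(1)}c.$$

**Proof.** We have $x_n=Q_n(L)x_1$ for a polynomial $Q_n$ of degree at most $n$. The ratios $r_n=Q_n(0)/Q_{n-1}(0)$ satisfy $r_1=1$ and
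$$r_{n+1}=(1-\alpha_n)\Big(1-\beta_n\frac{1-r_n}{r_n}\Big).$$
Induction gives $2\beta/(1+\beta)\le r_n\le1$, and hence $1-r_{n+1}\le\alpha_n+\frac{1+\beta}2(1-r_n)$. Thus $r_n\to1$ and $Q_n(0)^{1/n}\to1$. Apply Lemma 2.5 to the third component of $x_n$. □

**Example 2 (Inertia loses a factor of order $\|A\|$).** Let $H_1=\mathbb R^2$, $H_2=\mathbb R$ and $A(p,q)=cq$, with the remaining data as in Assumption 1. Without inertia, almost every start has exponent $(K(\rho)+o(1))/c$, for every $\rho\in(0,2)$.

**Theorem 4.2.** *Suppose that $\frac{2-\sqrt\rho}{2+\sqrt\rho}<\beta<1$, $0<\varepsilon_n=o(\alpha_n)$ and $\varepsilon_n^{1/n}\to1$. There are an eventually periodic sequence $\beta_n\in[0,\beta]$ and a constant $C_1$, both independent of $c$, with the following property. For every sufficiently large $c$, there is a nonempty open set of starts whose runs satisfy (c2) and*
$$\limsup_{n\to\infty}\Big(-\frac1n\log\|x_n\|\Big)\le\frac{C_1}{c^2}.$$

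**Proof.** Use the signed ratio $s=cq/p$. If $y_n=(X,W/c)$ with $|W/X|\ge1/c$, then (3) maps $(X,W)$ to
$$(1-\alpha_n)\big((1-\tau(W/X))X,\ aW-bX^2/W\big).\tag{22}$$
As $c\to\infty$ and $\alpha_n\to0$, a block of steps that begins without inertia reduces to
$$w_j=s_j+\beta_j(s_j-s_{j-1}),\qquad s_{j+1}=B(w_j)=aw_j-b/w_j,\qquad\beta_1=0.\tag{23}$$
We first construct a finite word $\beta_1,\dots,\beta_T$ for which (23) has a superattracting cycle.

*Step 1: a critical point.* Consider the linear recursion
$$u_1=v_1=1,\qquad u_{j+1}=av_j,\qquad v_j=(1+\beta)u_j-\beta u_{j-1}\quad(j\ge2).$$
The hypothesis on $\beta$ says that $a(1+\beta)^2<4\beta$. So the characteristic roots are nonreal, and $v_j$ changes sign. Each $v_j$ is a nonzero polynomial in $\beta$. After lowering $\beta$ slightly, we may assume that none vanishes. Let $k$ be the first index with $v_k<0$, and put $\beta_2=\dots=\beta_k=\beta$.

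As $s_1\to\infty$, we have $w_j/s_1\to v_j$. Let $(s^0,\infty)$ be the maximal half-line on which $w_1,\dots,w_{k-1}>0$. There $s_1,\dots,s_{k-1}>0$. Since $B(w)<aw$ for $w>0$, induction gives $s_j/s_{j-1}\le u_j/u_{j-1}$ for $2\le j\le k$. Hence $w_k<0$ and $s_k<s_{k-1}$ on this half-line.

At $s^0$ there is a least $j\le k-1$ with $w_j=0$. Then $w_{j+1}\to-\infty$ as $s_1\downarrow s^0$, which forces $j=k-1$. Thus $w_k$ tends to $-\infty$ at both ends of the half-line, and it attains a negative maximum at some $s^\circ>0$.

If this maximum equals $-s_*$, lower $\beta_k$ slightly. This strictly raises the maximum and preserves the preceding argument. We may therefore assume that, at $s_1=s^\circ$,
$$s_{k+1}\ne0,\qquad ds_{k+1}/ds_1=0.$$

*Step 2: closing the cycle.* Put $\beta_{k+1}=0$, so that all later terms depend on $s_1$ only through $s_{k+1}$. Since $B$ has no real fixed point, $w_{k+2}$ sweeps a nondegenerate interval as $\beta_{k+2}$ ranges over $[0,\beta]$.

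By (7), $B$ is an expanding covering of the circle $\mathbb R\cup\{\infty\}$. Hence we can choose $\beta_{k+2}$ and $j\ge1$ with $B^j(w_{k+2})=s^\circ$. This orbit avoids $0$, because $B(0)=B(\infty)=\infty$. Appending zeros gives a word of length $T=k+1+j$ for which $s_1\mapsto s_{T+1}$ fixes $s^\circ$ with derivative zero. This map sends a small compact interval $J\subset(0,\infty)$ about $s^\circ$ into its interior, and no $w_j$ vanishes on $J$.

*Step 3: the actual iteration.* By (22) and continuity, there are $c_1,n_1$ such that, for $c\ge c_1$, this block maps $J$ into $J$ and $-J$ into $-J$ whenever it starts at a time $n\ge n_1$. Within the block, $b/c^2\le t_n=O(c^{-2})$ and $|p_n|$ decreases. So the block multiplies $|p|$ by a factor between
$$1-O\big(c^{-2}+\max\alpha_n\big)\qquad\text{and}\qquad1-b/c^2,$$
where the maximum is over the block.

Set $\beta_n=0$ for $n<n_1$ and repeat the word thereafter. Since $F$ is continuous and onto, the starts with $|s_{n_1}|\in\operatorname{int}J$ form a nonempty open cone. On this cone, the lower bound on the factor gives the asserted estimate. The upper bound gives
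$$\|x_n\|\le C(c)\,(1-b/c^2)^{n/T}\|x_1\|.$$
As $\varepsilon_n^{1/n}\to1$, condition (c2) holds for all $n$ when $\|x_1\|$ is small. □

The values $\rho=1/10$, $\beta=0.8$ and $\varepsilon_n=n^{-2}$, used in Experiment 2 of [1], satisfy these hypotheses. That experiment takes the largest admissible $\beta_n$, which is not the sequence constructed here.

**Example 3 (The role of the maximum).** It is remarked in [1] that $\theta$ may be replaced by $(\|\nabla h\|^2+\|\nabla l\|^2)^{1/2}$. At a given point this changes the step by a factor of at most $2$, yet the rate law no longer holds.

**Proposition 4.3.** *Use this normalization in Example 2, with $\beta_n=0$. For each $\rho\in(0,2)$ there are $\delta>0$ and a sequence $c_k\to\infty$ such that, for $c=c_k$, a nonempty open set of starts has exponent at least $\delta/\log c_k$.*

**Proof.** Now $t(s)=b(1+s^2)/(1+c^2s^2)$, and $F$ is replaced by
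$$E(s)=a_1s\,\frac{|s^2-u^2|}{s^2+v^2},\qquad u^2=\frac{bc^2-1}{ac^2},\quad v^2=\frac a{c^2-b}.$$
On $(0,u)$ this map has a unique critical point $\hat s\sim\sqrt a/c$, which depends continuously on $c$. It satisfies $E(\hat s)\sim bc/(2\sqrt a)$ and $t(\hat s)\to b/(1+a)$.

On $[u,\infty)$ the map increases onto $[0,\infty)$. Its inverse $e$ satisfies $\max\{u,S/a_1\}\le e(S)\le2S+2$. Hence, for large $k$, $\log e^k(\hat s)$ lies between two positive multiples of $k$, uniformly in large $c$.

By the intermediate value theorem, for each large $k$ there is $c_k$ with $E(\hat s)=e^k(\hat s)$, and $\log c_k$ is comparable to $k$. Then $\hat s$ lies on a superattracting cycle of length $k+1$. In its basin the exponent is at least $t(\hat s)/(k+1)$. □

## 5 Conclusions

The step size of [1] does not use $\|A\|$, but the speed of the method depends on it. Under Assumption 1 and (12), the guaranteed exponent of order $\|A\|^{-2}$ improves by exactly one power of $\|A\|$, to $(K(\rho)+o(1))/\|A\|$, for most starts near $E_0\oplus E_1$. This gain occurs without inertia. In Example 1 inertia can add at most a constant factor, and in Example 2 it can remove the gain.

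When $\Sigma\ne\emptyset$, our theorem is local. We do not estimate the size of the neighborhood, which depends on $A$, and we make no claim about almost every start in $H_1$. We also do not determine the typical exponent for constant positive inertia.
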